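\documentclass[aip,jcp,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\sd}{\operatorname{sd}}

\begin{document}

\title{Sparse learning of projected stochastic dynamics at any sampling lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Effective equations for complex systems often have to be learned from a few variables recorded at a limited rate. Stochastic SINDy does this by regressing Kramers--Moyal increments on a dictionary. Its convergence theorem, and the later higher-order versions, require the sampling lag $s$ to tend to zero. We remove this requirement for reversible diffusions. A regression on an explicit combination of increments recovers the effective drift and diffusion coefficients at every fixed lag, from the non-Markovian projected data alone. We also determine the optimal accuracy. For $N$ samples, correlation functions with $r+1$ bounded derivatives, and any number of hidden variables, the minimax error is of order $(Ns)^{-1/2}+(s/\log\log N)^{r}$. The regression attains it without tuning. For the mean diffusivity we find the exact constant of the second term. Without reversibility the minimax error is of order $(Ns)^{-1/2}+s^{r}$, so the lag must then vanish. A sparse version of the method applies to dictionaries with $e^{o(N)}$ entries.
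\end{abstract}

\maketitle

\section{Introduction}

Simulations and experiments on molecular systems are commonly summarized by time series of a few reaction coordinates. A stochastic differential equation for these coordinates is obtained by averaging the microscopic dynamics over the unobserved variables~\cite{LL,ZHS}. When the microscopic equations are unknown, the drift and diffusion of this effective equation must be inferred from the time series.

Boninsegna, N\"uske and Clementi~\cite{BNC} adapted the Sparse Identification of Nonlinear Dynamics (SINDy)~\cite{BPK} to this task. They regress linear and quadratic increments on a dictionary of functions. Their Theorem~1 states that the regression coefficients converge to those of the best approximation of the effective drift and diffusion. In its proof the number of samples $N$ tends to infinity, and then the lag $s$ tends to zero. The second limit matters for the form of the learned equation. For $dX=-X\,dt+\sqrt2\,dW$, the quadratic increments at lag $s$ give the diffusion
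\[
\frac{1-e^{-2s}}{2s}+\frac{(1-e^{-s})^2}{2s}\,x^2 ,
\]
which contains a spurious term however long the trajectory is.

The closest quantitative result is due to Wanner and Mezi\'c~\cite{WM}; see also ref.~\citenum{FR}. For a fully observed process whose coefficients lie in the span of the dictionary, they obtain a variance of order $1/(Ns)$, and they reduce the bias to higher powers of $s$ by finite differences of fixed order. Other finite-lag corrections~\cite{CLRB,EH} and sparse oracle inequalities~\cite{APP} are based on a Markov model for the observed variables. Generator EDMD handles projections and has finite-data error bounds~\cite{Klus,NPPSW}, but it uses the microscopic coefficients. When these are replaced by increments, consistency again requires $s\to0$~\cite{NKBC}. For projected linear systems, the difference between the finite-lag model and the effective equation is analyzed in ref.~\citenum{Chen}.

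For a fully observed reversible process, the transition operator at one lag determines the generator~\cite{HS}. This underlies the theory of low-frequency estimation~\cite{GHR,Nickl}. It does not settle the projected problem, where the transition operator is not observed. We shall see that the joint law of a finite number of consecutive projected observations never suffices to determine the effective drift in general.

Here we show that the limit $s\to0$ can nevertheless be dropped from the theorem of ref.~\citenum{BNC} when the microscopic process is reversible. It suffices to replace each increment by a weighted combination of a slowly growing number of increments. We then find the minimax error jointly in $N$ and $s$, with and without reversibility. To our knowledge, fixed-lag consistency for projected data, the doubly logarithmic rate and its exact constant are new.

Several of the tools are borrowed. Weighted sums of transfer operators at several lags are used in refs.~\citenum{Laplace,Toeplitz} to learn resolvents and other functions of the generator. The autocovariances of a reversible chain are treated as a moment sequence in ref.~\citenum{BS}. Pairing polynomial approximation with moment matching is a method from functional estimation~\cite{LNS,CL,WY}.

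Section~\ref{sec:theory} introduces the regression and states the main results, and Section~\ref{sec:methods} adds sparsity. Sections~\ref{sec:harmonic} and~\ref{sec:examples} present the systems behind the lower bounds. Limitations are discussed in Section~\ref{sec:discussion}, and the proofs are in the appendices.

\section{Theory}
\label{sec:theory}

\subsection{Stochastic Dynamics and Its Projection}

\paragraph{Diffusion Processes}
Let $X$ be a stationary solution of a well-posed, non-explosive equation with locally bounded coefficients,
\begin{equation}
dX(t)=b(X(t))\,dt+\sqrt2\,\sigma(X(t))\,dW_t,\qquad X(t)\in\R^d .
\label{eq:sde}
\end{equation}
The temperature is absorbed into $\sigma$. Write $\mu$ for the stationary law, $P_t$ for the transition semigroup on $L^2_\mu$, and $\Pi g=\int g\,d\mu$. We assume ergodicity: only constants are invariant under all $P_t$. The process is \emph{reversible} if each $P_t$ is self-adjoint, as for overdamped Langevin dynamics. Inner products and norms of functions refer to $\mu$, and $|\cdot|_p$ denotes vector norms.

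With $a=\sigma\sigma^T$ and $g,h\in C^2$, set
\begin{gather*}
\Lg g=b\cdot\nabla g+a:\nabla^2g,\qquad \Gamma(g,h)=\nabla g^Ta\nabla h,\\
\|g\|_*=\max\{\|g\|_4,\ \|\Lg g\|_4,\ \|\Gamma(g,g)^{1/2}\|_4\}.
\end{gather*}
If $\|g\|_*<\infty$, It\^o's formula gives $P_tg-g=\int_0^tP_u\Lg g\,du$. Thus $g$ lies in the domain of the generator of $P_t$, which we also denote by $\Lg$. Correlation functions are written $\Phi_{gh}(t)=\langle g,P_th\rangle$.

\paragraph{Projected Dynamics}
We observe only $Z_l=\xi(X(ls))$, $l=0,1,\dots$, for a $C^2$ map $\xi:\R^d\to\R^m$. None of $d,b,\sigma,\xi$ need be known. The unit of time is chosen so that $0<s\le1$, and $T=Ns$.

Let $\nu$ be the law of $Z_0$. The effective drift and diffusion, which are the Kramers--Moyal limits used in ref.~\citenum{BNC}, are~\cite{LL,ZHS}
\[
b^\xi_i(z)=\E_\mu[\Lg\xi_i\mid\xi=z],\qquad
a^\xi_{ij}(z)=\E_\mu[\Gamma(\xi_i,\xi_j)\mid\xi=z].
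\]
Let $\Theta=(f_1,\dots,f_K)$ be a dictionary of $C^2$ functions on $\R^m$. We identify $f_k$ with $f_k\circ\xi$ and write $G_{kk'}=\langle f_k,f_{k'}\rangle$. As in ref.~\citenum{BNC}, the targets are
\begin{equation}
\bc_i=\arg\min_{\bc}\|b_i^\xi-\Theta\cdot\bc\|_{L^2_\nu},\qquad
\bc_{ij}=\arg\min_{\bc}\|a_{ij}^\xi-\Theta\cdot\bc\|_{L^2_\nu}.
\label{eq:targets}
\end{equation}
We assume neither that the dictionary represents $b^\xi,a^\xi$ exactly nor that timescales are separated.

\subsection{Multi-Lag Regression}

\paragraph{The Weights}
Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n\ge1$. Define $w_1,\dots,w_{2n-1}$ by
\begin{equation}
Q_n(y)=(1-y)^n\,\frac{1-\mathsf T_n(1-2y)}{2n^2y}=1-\sum_{q=1}^{2n-1}w_qy^q .
\label{eq:Q}
\end{equation}
For $l=0,\dots,N-1$, put $\mathbb X_{lk}=f_k(Z_l)$ and
\begin{align}
Y_{i,l}&=\sum_q w_q\,\frac{Z_{l+q,i}-Z_{l,i}}{qs},\label{eq:Y1}\\
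Y_{ij,l}&=\sum_q w_q\,\frac{(Z_{l+q,i}-Z_{l,i})(Z_{l+q,j}-Z_{l,j})}{2qs}.\label{eq:Y2}
\end{align}
From now on $\bc$ is any one of the targets in Eq.~(\ref{eq:targets}), $\mathbb Y$ is the corresponding vector~(\ref{eq:Y1}) or~(\ref{eq:Y2}), and
\begin{equation}
\hat\bc^{(n)}\in\arg\min_{\bc'}|\mathbb Y-\mathbb X\bc'|_2^2 .
\label{eq:reg}
\end{equation}
The case $n=1$ is the regression of ref.~\citenum{BNC}. The case $n=2$ has weights $(3,-3,1)$. Our main choice is
\[
n_N=\lceil \log N/\log\log N\rceil .
\]
The first factor in Eq.~(\ref{eq:Q}) is that of a forward difference of order $n$. The second is a Fej\'er kernel. It extends the range of relaxation rates that are reproduced accurately from about $s^{-1}\log n$ to about $2s^{-1}\log n$.

\paragraph{Convergence Result}
Let $\mathcal G$ be the finite family of observables $\xi_i$, $\xi_i\xi_j$, $f_k$ and $f_k\xi_i$. For $B\ge1$ and an integer $r\ge1$, consider the following conditions.
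\begin{itemize}
\item[(A1)] $\|g\|_*\le B$ for all $g\in\mathcal G$, and $G\succeq B^{-1}I$.
\item[(A2)] $\|P_t-\Pi\|_{L^2_\mu\to L^2_\mu}\le Be^{-t/B}$ for all $t\ge0$.
\item[(A3)] $\Phi_{gh}\in C^{r+1}([0,\infty))$ and $|\Phi_{gh}^{(r+1)}|\le B$ for all $g,h\in\mathcal G$.
\end{itemize}
For example, suppose that $b,\sigma,\xi,\Theta$ are smooth with polynomially bounded derivatives, $\mu$ has all moments, and $G$ is invertible. Then (A1) and (A3) hold for every $r$ with some $B$, because $\Phi_{gh}^{(r+1)}(t)=\langle g,P_t\Lg^{r+1}h\rangle$. Consistency needs only the first condition.

\medskip
\noindent\textbf{Theorem 1:} \textit{Let $X$ be reversible and let (A1) hold for some $B$. Let $s=s_N\in(0,1]$ be any sequence with $Ns_N\to\infty$. Then $\hat\bc^{(n_N)}\to\bc$ in probability. In particular, this holds at every fixed lag.}
\medskip

\paragraph{Optimal Rates}
Fix $m$ and $\Theta$. Let $\mathcal P_r$ be the class of all systems $(X,\xi)$, in any dimension $d$, that satisfy (A1)--(A3). Let $\mathcal P_r^{\rm rev}$ be its reversible subclass. The risk of an estimator over a class $\mathcal P$ is
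\[
\mathcal R(\hat\bc;\mathcal P)=\sup_{\mathcal P}\E\min\{1,|\hat\bc-\bc|_2\}.
\]
Infima below run over all estimators based on $Z_0,\dots,Z_{2N}$. For large $N$ this includes the regressions considered here.

\medskip
\noindent\textbf{Theorem 2:} \textit{There are $C$ and $N_0$, depending only on $r,B,\Theta$, such that for all $N\ge N_0$ and $0<s\le1$ with $T=Ns\ge1$,}
\begin{align}
\mathcal R(\hat\bc^{(n_N)};\mathcal P_r^{\rm rev})&\le C\Big[T^{-1/2}+\Big(\frac{s}{\log\log N}\Big)^{r}\Big],\label{eq:uprev}\\
\mathcal R(\hat\bc^{(r)};\mathcal P_r)&\le C\big[T^{-1/2}+s^r\big].\label{eq:upgen}
\end{align}
\textit{Both bounds are optimal, in the following sense. Let $m=1$. Let $\Theta$ contain $1$ and $z$, and consist of linearly independent smooth functions with polynomially bounded derivatives. If $B\ge B_0(r,\Theta)$, then for the drift and for the diffusion,}
\begin{align}
\inf_{\hat\bc}\mathcal R(\hat\bc;\mathcal P_r^{\rm rev})&\ge C^{-1}\Big[T^{-1/2}+\Big(\frac{s}{\log\log N}\Big)^{r}\Big],\label{eq:lowrev}\\
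\inf_{\hat\bc}\mathcal R(\hat\bc;\mathcal P_r)&\ge C^{-1}\big[T^{-1/2}+s^r\big].\label{eq:lowgen}
\end{align}

The estimator in Eq.~(\ref{eq:uprev}) depends on neither $r$ nor $B$. Equation~(\ref{eq:upgen}) extends the rates of fixed-order schemes~\cite{WM} to projected data and inexact dictionaries. Those rates are therefore optimal without reversibility, but at fixed lag they are not optimal with it.

For the constant dictionary and $m=1$, the diffusion target is the mean diffusivity $\bar a=\int a^\xi\,d\nu$. Here the leading constant can be found. Set
\[
\kappa_r=\frac{r^r}{(r+1)^{r+1}} .
\]

\noindent\textbf{Theorem 3:} \textit{Let $R>0$ and $B\ge\max\{1,2\sqrt R\}$. Let $\mathcal Q$ be the class of reversible systems with $m=1$ that satisfy (A2), $\|\xi\|_*\le B$ and $|\Phi_{\xi\xi}^{(r+1)}|\le R$. Suppose that $N\to\infty$ and $\sqrt T\,(s/\log\log N)^r\to\infty$, as happens at fixed lag. Then}
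\[
\inf_{\hat a}\sup_{\mathcal Q}\E|\hat a-\bar a|=(1+o(1))\,\frac{\kappa_rR}{2}\Big(\frac{s}{2\log\log N}\Big)^{r}.
\]

The proof shows that this value is attained with the weights~(\ref{eq:Q}) and a deterministic shift.

\section{Methods}
\label{sec:methods}

\subsection{Sparsity enforcement}

Least squares solves the normal equations $\hat G\hat\bc=\hat\bv$, where $\hat G=\mathbb X^T\mathbb X/N$ and $\hat\bv=\mathbb X^T\mathbb Y/N$. These do not determine $\hat\bc$ when $K>N$. For large dictionaries we combine the multi-lag increments with the median-of-means device~\cite{NY} and a version of the matrix uncertainty selector of Rosenbaum and Tsybakov~\cite{RT}. Fix a failure probability $\eta\in(0,1)$ and a tolerance $\varepsilon>0$.
\begin{itemize}
\item Let $H$ be the least odd integer with $H\ge\log_2(2K^2/\eta)$, and let $N'=\lfloor N/(3H)\rfloor$.
\item For $j=0,\dots,H-1$, compute $\hat G$ and $\hat\bv$ from the $N'$ rows starting at index $3jN'$, using $n=n_{N'}$. Let $\bar G$ and $\bar\bv$ be the entrywise medians of the $H$ results.
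\item Let $(\tilde\bc,\tilde t)$ solve the linear program
\begin{equation}
\min_{\bc',t}\ t\quad\text{subject to}\quad|\bc'|_1\le t,\quad|\bar G\bc'-\bar\bv|_\infty\le\varepsilon(1+t).
\label{eq:LP}
\end{equation}
\end{itemize}

\subsection{Recovery guarantee}

\noindent\textbf{Theorem 4:} \textit{There is a constant $C$ depending only on $r$ and $B$, and not on $K$, $m$ or $d$, with the following property. Suppose that the system is in $\mathcal P_r^{\rm rev}$, that $\bc$ has $p$ nonzero entries, that $N's\ge C$, and that}
\[
\varepsilon\ge C\big[(N's)^{-1/2}+(s/\log\log N')^r\big].
\]
\textit{Then, with probability at least $1-\eta$,}
\begin{equation}
|\tilde\bc-\bc|_2\le4B\sqrt p\,(1+|\bc|_1)\,\varepsilon .
\label{eq:sparse}
\end{equation}

Suppose every nonzero entry of $\bc$ exceeds twice the right side of Eq.~(\ref{eq:sparse}) in modulus. Thresholding $\tilde\bc$ at that right side then selects exactly the correct terms. At fixed $s$ and $\eta$, the tolerance can tend to zero whenever $\log K=o(N)$.

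\section{Diffusion in a harmonic potential}
\label{sec:harmonic}

All systems in this section and the next have $\nu=\mathcal N(0,1)$ and
\begin{equation}
b^\xi(z)=-Dz,\qquad a^\xi(z)=D
\label{eq:OU}
\end{equation}
for some number $D$. The lower bounds of Theorem~2 thus persist when the free energy and the active dictionary terms are known.

Given a probability measure $\rho=\sum_{j=1}^dp_j\delta_{\lambda_j}$ on $[1,\infty)$, consider
\begin{equation}
dX_j=-\lambda_jX_j\,dt+\sqrt{2\lambda_j}\,dW_j,\qquad \xi(x)=\sum_j\sqrt{p_j}\,x_j .
\label{eq:harmonic}
\end{equation}
After rescaling the coordinates, this is overdamped Langevin dynamics in a quadratic potential. It is reversible, and
\[
\Phi_{\xi\xi}(t)=\int e^{-\lambda t}d\rho,\qquad D=\int\lambda\,d\rho,\qquad\|\Lg\xi\|_2^2=\int\lambda^2d\rho .
\]
The data give noisy moments of $y=e^{-\lambda s}$, whereas $D$ is the mean of $-s^{-1}\log y$. The first $k$ moments do not resolve values of $y$ much below $k^{-2}$, that is, rates above $2s^{-1}\log k$.

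\medskip
\noindent\textbf{Proposition 1:} \textit{Fix $r$ and $M>0$. For $k\ge k_0(r,M)$ and $0<s\le1$, there are probability measures $\rho_0,\rho_1$ on $[1,\infty)$, each with at most $k+4$ atoms, such that the systems~(\ref{eq:harmonic}) have these properties.}
\begin{itemize}
\item[(i)] \textit{$\int\lambda^{r+1}d\rho_i\le M+2$ for $i=0,1$.}
\item[(ii)] \textit{$D_1-D_0\ge(1-o(1))\,\kappa_rM\,(s/(2\log k))^r$ as $k\to\infty$, uniformly in $s$.}
\item[(iii)] \textit{The two laws of $(Z_0,\dots,Z_k)$ coincide. For every $N\ge1$, the two laws of $(Z_0,\dots,Z_{2N})$ are within total variation distance $C\sqrt N e^{-k}$, where $C$ is absolute.}
\end{itemize}

Any regression of the form~(\ref{eq:reg}) with a fixed finite set of weights therefore has the same limit on two systems with different effective equations. The number of lags in Theorem~1 has to grow. Taking $k\approx\log N$ produces the double logarithm.

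\section{Hidden rotation and hidden mobility}
\label{sec:examples}

\subsection{Rotation}
\label{sec:rotation}

The term $s^r$ in Eq.~(\ref{eq:lowgen}) comes from the classical aliasing of linear systems~\cite{Phillips}. For $\theta\in\{0,1\}$, let
\[
J_\theta=\begin{pmatrix}\theta&\sqrt{4\pi^2+\theta^2}\\-\sqrt{4\pi^2+\theta^2}&-\theta\end{pmatrix},\qquad
F_\theta=\frac{2I+J_\theta}{s},\qquad \alpha=\frac{s^{r+1}}2 .
\]
Consider the following system in $(x_0,v)\in\R\times\R^2$, with independent noises:
\begin{gather*}
dX_0=-X_0\,dt+\sqrt2\,dW_0,\qquad dV=-F_\theta V\,dt+(F_\theta+F_\theta^T)^{1/2}dW,\\
\xi=\sqrt{1-\alpha}\,x_0+\sqrt\alpha\,v_1 .
\end{gather*}
Its stationary law is $\mathcal N(0,I)$, and
\[
\Phi_{\xi\xi}(t)=(1-\alpha)e^{-t}+\alpha(e^{-tF_\theta})_{11}.
\]
Since $J_\theta^2=-4\pi^2I$, we have $e^{-sF_\theta}=e^{-2}I$. The law of the Gaussian sequence $(Z_l)$ is thus the same for both values of $\theta$. However, $D_\theta=1-\alpha+\alpha(2+\theta)/s$, so
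\[
D_1-D_0=s^r/2 .
\]

\subsection{Mobility}
\label{sec:mobility}

In a fully observed parametric model, a diffusion coefficient can typically be estimated at rate $N^{-1/2}$. After projection the slower term $T^{-1/2}$ is unavoidable. Let $\omega(y)=2+\sin y$, $\xi=x_1$, and
\[
dX_1=-\omega(X_2)X_1\,dt+\sqrt{2\omega(X_2)}\,dW_1,\qquad dX_2=-(X_2-\theta)\,dt+\sqrt2\,dW_2 .
\]
Given the path of $X_2$, the process $X_1$ is a stationary Ornstein--Uhlenbeck process run with the clock $\int_0^t\omega(X_2)\,du$. Hence the system is reversible, with $\mu=\mathcal N(0,1)\otimes\mathcal N(\theta,1)$. Equation~(\ref{eq:OU}) holds with $D_\theta=2+e^{-1/2}\sin\theta$.

Compare the parameter values $0$ and $\theta=1/(2\sqrt T)$, where $T\ge1$. The conditional law of $X_1$ given $X_2$ is the same for both. By Girsanov's theorem, the relative entropy between the two laws of $X_2$ on $[0,2T]$ is $\theta^2(1+T)/2\le1/4$. By Pinsker's inequality, the two laws of $(Z_0,\dots,Z_{2N})$ are within total variation distance $1/2$, while
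\[
D_\theta-D_0\ge\frac1{4\sqrt T}.
\]

\section{Discussion}
\label{sec:discussion}

For reversible systems, the finite-lag bias of stochastic SINDy can be removed by changing only the response vector of the regression. No model for the hidden variables or for the memory is needed. The optimal rate also shows the cost: in the worst case, a longer trajectory compensates extremely slowly for a coarse lag.

Particular systems can behave much better. If the observables involve only relaxation rates up to $\Lambda$, Eq.~(\ref{eq:Qbound}) and Lemma~1(iv) below bound the bias of the normal equations by a multiple of $\Lambda(1-e^{-s\Lambda})^n$. The weights grow exponentially with $n$, so $n_N$ is an asymptotic prescription, and a smaller $n$ may be preferable at moderate sample sizes. We have not studied this numerically.

Some questions remain open. The lower bound~(\ref{eq:lowrev}) uses about $\log N$ hidden variables. For a fixed dimension $d\ge2$ we only place the lag-dependent term between $(s/\log N)^r$ and $(s/\log\log N)^r$; see the end of Appendix~\ref{app:prop}. We do not claim that the dependence on $p$ and $K$ in Theorem~4 is optimal. Measurement noise is not covered.

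\appendix

\section{Details}

\subsection{Reduction to a bilinear statistic}

For a function $g$ on $\R^d$, write $g_l=g(X(ls))$. Define
\[
Y_l[g]=\sum_qw_q\frac{g_{l+q}-g_l}{qs},\qquad
S_n(f,g)=\frac1N\sum_{l=0}^{N-1}f_lY_l[g],\qquad
\Lg_n=\sum_qw_q\frac{P_{qs}-I}{qs}.
\]
If $\mathcal F_l$ is the past up to time $ls$, then $\E[Y_l[g]\mid\mathcal F_l]=(\Lg_ng)_l$. In particular, $\E S_n(f,g)=\langle f,\Lg_ng\rangle$.

For the drift, $\hat v_k=S_n(f_k,\xi_i)$. For the diffusion, expanding the product in Eq.~(\ref{eq:Y2}) gives
\[
\hat v_k=\tfrac12\big[S_n(f_k,\xi_i\xi_j)-S_n(f_k\xi_i,\xi_j)-S_n(f_k\xi_j,\xi_i)\big].
\]
The target solves $G\bc=\bv$, with $v_k=\langle f_k,\Lg\xi_i\rangle$ or $v_k=\langle f_k,\Gamma(\xi_i,\xi_j)\rangle$. Since
\[
2\Gamma(\xi_i,\xi_j)=\Lg(\xi_i\xi_j)-\xi_i\Lg\xi_j-\xi_j\Lg\xi_i ,
\]
$\bv$ is obtained from $\hat\bv$ by replacing each $S_n(f,g)$ with $\langle f,\Lg g\rangle$. We therefore compare these two quantities for $f,g\in\mathcal G$.

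We also use the identity
\begin{equation}
\int\Gamma(g,g)\,d\mu=-\langle g,\Lg g\rangle\qquad\text{when }\|g\|_*<\infty .
\label{eq:energy}
\end{equation}
Both sides equal $\lim_{t\to0}\E[(g(X(t))-g(X(0)))^2]/(2t)$, the left by It\^o's formula and the right by stationarity.

\subsection{Bias}

Set $E_n(u)=\int_0^uQ_n(e^{-v})\,dv$ and $\epsilon_n=\sup_{u>0}E_n(u)/u^{r+1}$. In the reversible case, $\rho_g$ denotes the spectral measure of $g$ for $-\Lg$, so that $\Phi_{gg}(t)=\int e^{-\lambda t}d\rho_g$.

\medskip
\noindent\textbf{Lemma 1:}
\begin{itemize}
\item[(i)] \textit{$\sum_q|w_q|\le12^n$, $\sum_qw_q=1$, and $\sum_qw_qq^j=0$ for $1\le j<n$.}
\item[(ii)] \textit{$0\le E_n(u)\le u\min\{1,ue^u/n^2\}$.}
\item[(iii)] \textit{If $n\ge\max\{r,2\}$, then $\epsilon_n\le\kappa_r(2\log n)^{-r}+(2\log n)^{-r-1}+en^{-2}$.}
\item[(iv)] \textit{If $X$ is reversible and $\|g\|_*<\infty$, then $\Lg_ng-\Lg g=s^{-1}E_n(-s\Lg)g$.}
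\end{itemize}

\noindent\textit{Proof.} For $y=\sin^2\vartheta$, the fraction in Eq.~(\ref{eq:Q}) equals $\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. It is a polynomial of degree $n-1$ in $y$, equals $1$ at $y=0$, and has all its roots in $(0,1]$. The coefficients of $Q_n$ therefore alternate in sign, and
\[
1+\sum_q|w_q|=Q_n(-1)\le2^n\,\mathsf T_n(3)\le12^n .
\]
The other claims in (i) follow from $1-\sum_qw_qe^{qt}=Q_n(e^t)=O(t^n)$ as $t\to0$.

The trigonometric formula also gives
\begin{equation}
0\le Q_n(e^{-v})\le(1-e^{-v})^n\min\{1,e^v/n^2\},\qquad v\ge0 .
\label{eq:Qbound}
\end{equation}
Together with $1-e^{-v}\le\min\{1,v\}$, this proves (ii).

For (iii), put $U=2\log n>1$. If $u\le1$, Eq.~(\ref{eq:Qbound}) gives $E_n(u)\le en^{-2}u^{n+1}\le en^{-2}u^{r+1}$. If $u\ge1$, it gives
\[
E_n(u)\le(u-U)_++\min\{1,e^{u-U}\}.
\]
The maximum of $(u-U)_+/u^{r+1}$ is $\kappa_rU^{-r}$, attained at $u=(r+1)U/r$. The function $\min\{1,e^{u-U}\}/u^{r+1}$ is log-convex on $[1,U]$ and decreasing beyond $U$. On $[1,\infty)$ it is thus at most $\max\{en^{-2},U^{-r-1}\}$.

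Finally,
\[
\sum_qw_q\frac{e^{-qu}-1}{q}=-\int_0^u\big(1-Q_n(e^{-v})\big)\,dv=-u+E_n(u).
\]
The spectral theorem with $u=s\lambda$ gives (iv). \hfill$\square$

\subsection{Fluctuations}

We write $\sd$ for standard deviation. Assume (A2), and let $\zeta_l$ be a fixed square-integrable functional of the path on $[ls,(l+j)s]$, where $j\ge0$. For $l\ge j$, the Markov property gives
\[
\operatorname{Cov}(\zeta_0,\zeta_l)=\langle\phi,(P_{(l-j)s}-\Pi)\chi\rangle,
\]
where $\phi=\E[\zeta_0\mid X(js)=\cdot\,]$ and $\chi=\E[\zeta_0\mid X(0)=\cdot\,]$. Summing the geometric series, and using Cauchy--Schwarz for $l<j$, we get
\begin{equation}
\sd\Big(\frac1N\sum_{l=0}^{N-1}\zeta_l\Big)\le C(B)\sqrt{\frac{j+1}{T}}\;\|\zeta_0\|_2 .
\label{eq:mix}
\end{equation}

The main point of the next lemma is that in (iii) the large weights multiply $N^{-1/2}$ and not $T^{-1/2}$.

\medskip
\noindent\textbf{Lemma 2:} \textit{Let $\|f\|_*,\|g\|_*\le B$ and $s\le1\le T$, and write $S_n=S_n(f,g)$. With $C=C(B)$:}
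\begin{itemize}
\item[(i)] $\|S_n-N^{-1}\sum_{l<N}(f\Lg_ng)_l\|_2\le C\,13^n\,T^{-1/2}$.
\item[(ii)] $\|S_n-S_1\|_2\le C\,13^n\sqrt s$.
\item[(iii)] \textit{Under (A2),} $\sd(S_n)\le C\,(T^{-1/2}+13^nN^{-1/2})$.
\end{itemize}

\noindent\textit{Proof.} It\^o's formula gives
\[
\Delta g_l:=g_{l+1}-g_l=\mathsf m_l+\mathsf v_l,\qquad \mathsf v_l=\int_{ls}^{(l+1)s}\Lg g(X(t))\,dt,
\]
with $\E[\mathsf m_l\mid\mathcal F_l]=0$. The Minkowski and Burkholder--Davis--Gundy inequalities give $\|\mathsf v_l\|_4\le Bs$ and $\|\mathsf m_l\|_4\le C\sqrt s$. Thus $\|\Delta g_l\|_4\le C\sqrt s$, and likewise for $f$.

(i) The variable $f_l\,(Y_l[g]-(\Lg_ng)_l)$ has $L^2$ norm at most $C12^ns^{-1/2}$. It is centered given $\mathcal F_l$ and is $\mathcal F_{l+2n-1}$-measurable. Terms at least $2n-1$ indices apart are therefore orthogonal. The average has norm at most $C\sqrt n\,12^n(Ns)^{-1/2}$.

(ii) Since $\sum_qw_q=1$,
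\begin{equation}
S_n-S_1=\sum_q\frac{w_q}{q}\sum_{j=1}^{q-1}V_j,\qquad
V_j=\frac1T\sum_{l<N}f_l(\Delta g_{l+j}-\Delta g_l).
\label{eq:V}
\end{equation}
Split $V_j=V_j'+V_j''+V_j'''$, where
\begin{align*}
V_j'&=\frac1T\sum_{l<N}(f_{l+j}\Delta g_{l+j}-f_l\Delta g_l),\\
V_j''&=\frac1T\sum_{l<N}(f_l-f_{l+j})\,\mathsf m_{l+j},\\
V_j'''&=\frac1N\sum_{l<N}\zeta_l,\qquad\zeta_l=(f_l-f_{l+j})\,\mathsf v_{l+j}/s .
\end{align*}
The first sum telescopes to at most $2j$ terms, so $\|V_j'\|_2\le Cj\sqrt s/T\le CjN^{-1/2}$. The second consists of martingale differences of norm at most $Cjs$, so $\|V_j''\|_2\le CjN^{-1/2}$. In the third, $\|\zeta_l\|_2\le Cj\sqrt s$. Since $N^{-1/2}\le\sqrt s$, we get $\|V_j\|_2\le Cj\sqrt s$. Equation~(\ref{eq:V}) and Lemma~1(i) give the claim.

(iii) Equation~(\ref{eq:mix}) gives $\sd(V_j''')\le Cj^{3/2}\sqrt{s/T}=Cj^{3/2}N^{-1/2}$. With the bounds on $V_j'$ and $V_j''$, this yields $\sd(S_n-S_1)\le C13^nN^{-1/2}$. Next, $\Lg_1g=s^{-1}\int_0^sP_t\Lg g\,dt$ has $L^4$ norm at most $B$. Part (i) with $n=1$, and Eq.~(\ref{eq:mix}) applied to $(f\Lg_1g)_l$, give $\sd(S_1)\le CT^{-1/2}$. \hfill$\square$

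\section{Proof of Theorem 1}

Let $h\in L^2_\mu$ have mean zero. Ergodicity gives $\rho_h(\{0\})=0$. Since $\sum_{j\in\mathbb Z}e^{-\lambda s|j|}\le1+2/(\lambda s)$, dominated convergence yields
\begin{equation}
\E\Big(\frac1N\sum_{l<N}h_l\Big)^2\le\int\min\Big\{1,\frac1N+\frac2{\lambda T}\Big\}\,d\rho_h(\lambda)\longrightarrow0 .
\label{eq:ergodic}
\end{equation}
In particular, $\hat G\to G$ in probability.

Fix $f,g\in\mathcal G$ and note that $13^{n_N}=N^{o(1)}$. Put $n'=n_N$ if $s\ge N^{-1/2}$, and $n'=1$ otherwise. Then
\[
\Big\|S_{n_N}(f,g)-\frac1N\sum_{l<N}(f\Lg_{n'}g)_l\Big\|_2\longrightarrow0 .
\]
In the first case this follows from Lemma~2(i), because $T\ge N^{1/2}$. In the second it follows from Lemma~2(ii), and from Lemma~2(i) with $n=1$.

In both cases $s/n'^2\to0$. Since $\int\lambda^2d\rho_g<\infty$, Lemma~1(ii),(iv) and dominated convergence give
\[
\|\Lg_{n'}g-\Lg g\|_2^2\le\int\lambda^2\min\{1,\lambda e^\lambda s/n'^2\}^2\,d\rho_g\longrightarrow0 .
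\]
Replacing $\Lg_{n'}g$ by $\Lg g$ changes the average by at most $\|f\|_2\|\Lg_{n'}g-\Lg g\|_2$ in $L^1$. Equation~(\ref{eq:ergodic}) with $h=f\Lg g-\langle f,\Lg g\rangle$ now shows that $S_{n_N}(f,g)\to\langle f,\Lg g\rangle$ in probability. Hence $\hat\bv\to\bv$. As $G$ is invertible, $\hat\bc^{(n_N)}\to\bc$. \hfill$\square$

\section{Proof of Proposition 1}
\label{app:prop}

\paragraph{Matching moments}
Put
\[
h=\frac1{4ek^2},\quad U=\log\frac1h,\quad u_0=U+\sqrt U,\quad u_1=\frac{r+1}{r}\,u_0,\quad y_i=e^{-u_i}.
\]
Let $I=[h,1/e]$ and $I_0=[0,1/e]$, and let $\varphi$ be a polynomial of degree at most $k$. In supremum norms, Markov's inequality for polynomials on $I_0$ reads
\[
\|\varphi'\|_{I_0}\le2ek^2\|\varphi\|_{I_0}=\frac{\|\varphi\|_{I_0}}{2h}.
\]
Also $\|\varphi\|_{I_0}\le\|\varphi\|_I+h\|\varphi'\|_{I_0}$. Together these give $\|\varphi'\|_{I_0}\le\|\varphi\|_I/h$, and so
\[
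|\varphi(y_1)-\varphi(y_0)|\le(y_0/h)\|\varphi\|_I=e^{-\sqrt U}\|\varphi\|_I .
\]
On this $(k+1)$-dimensional space, the unit ball dual to $\|\cdot\|_I$ is the convex hull of the signed point evaluations on $I$. By Carath\'eodory's theorem, there is a signed measure $\tau=\tau^+-\tau^-$ on $I$, with at most $k+2$ atoms and total variation at most $e^{-\sqrt U}$, such that
\[
\int\varphi\,d\tau=\varphi(y_1)-\varphi(y_0)\qquad(\deg\varphi\le k).
\]
The positive measures $\pi_0=\delta_{y_0}+\tau^+$ and $\pi_1=\delta_{y_1}+\tau^-$ thus have equal moments of orders $0,\dots,k$. Their common mass $\gamma$ satisfies $\gamma\le1+e^{-\sqrt U}\le2$.

Let $\tilde\pi_i$ be the image of $\pi_i$ under $y\mapsto-s^{-1}\log y$. It is supported in $[1,u_1/s]$. Define
\[
\alpha=M(s/u_1)^{r+1},\qquad\rho_i=(1-\alpha\gamma)\,\delta_1+\alpha\tilde\pi_i .
\]
For large $k$ we have $\alpha\le s/4$. Then $\rho_i$ is a probability measure with at most $k+4$ atoms, and $\rho_i(\{1\})\ge1/2$.

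\paragraph{Properties (i) and (ii)}
For large $k$, $\int\lambda^{r+1}d\rho_i\le1+M\gamma\le M+2$. Since $0\le-\log y\le U$ on $I$,
\[
D_1-D_0\ge\frac\alpha s\big(u_1-u_0-Ue^{-\sqrt U}\big)=(1-o(1))\,\kappa_rM\,(s/u_0)^r .
\]
As $u_0\sim2\log k$, this is (ii).

\paragraph{Property (iii)}
Both observed sequences are centered, stationary and Gaussian. At lag $js$ their covariances differ by $\alpha\int y^j\,d(\pi_1-\pi_0)$. This is zero for $j\le k$, which proves the first claim. For $j>k$ it is at most $2\alpha e^{-j}$ in modulus.

Let $\Sigma_i$ be the covariance matrix of $(Z_0,\dots,Z_{2N})$. The Toeplitz matrix $(e^{-s|l-l'|})$ has a symbol bounded below by $\tanh(s/2)$. The atom at $1$ therefore gives
\[
\Sigma_i\succeq\tfrac12\tanh(s/2)\,I\succeq(s/5)\,I .
\]
With $\Delta=\Sigma_1-\Sigma_0$, the sum of the two relative entropies between the Gaussian laws is
\[
\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\frac{25}{2s^2}\|\Delta\|_F^2
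\le\frac{25(2N+1)}{s^2}\sum_{j>k}4\alpha^2e^{-2j}\le CNe^{-2k}.
\]
Pinsker's inequality completes the proof. \hfill$\square$

\medskip
A two-dimensional variant is obtained with $\tau=0$ and $u_0=\log N$. The covariances then agree at lag zero and differ by at most $\alpha N^{-j}$ at lag $js$. The same calculation gives total variation distance $O(N^{-1/2})$ and $D_1-D_0=\kappa_rM(s/\log N)^r$. Used in the argument of Appendix~\ref{app:lower}, this gives the fixed-dimension bound quoted in Section~\ref{sec:discussion}.

\section{Proofs of Theorems 2 and 3}

\subsection{Upper bounds in Theorem 2}

Write $\psi(N,s)=T^{-1/2}+(s/\log\log N)^r$. Distinguishing whether $s\le N^{-1/(2r+1)}$ shows that, for large $N$,
\[
\psi(N,s)\ge N^{-r/(2r+1)}(\log\log N)^{-r}.
\]
Since $r/(2r+1)<1/2$, we have, uniformly in $s$,
\begin{equation}
13^{n_N}N^{-1/2}=o(\psi(N,s)).
\label{eq:absorb}
\end{equation}

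Let $f,g\in\mathcal G$. In the reversible case, (A3) and monotone convergence as $t\downarrow0$ give $\int\lambda^{r+1}d\rho_g\le B$, and likewise for $f$. By Lemma~1(iv) and Cauchy--Schwarz,
\[
|\langle f,(\Lg_n-\Lg)g\rangle|\le\epsilon_ns^r\Big(\int\lambda^{r+1}d\rho_f\int\lambda^{r+1}d\rho_g\Big)^{1/2}\le B\epsilon_ns^r .
\]
Combine this with Lemma~1(iii), $\log n_N\sim\log\log N$, Lemma~2(iii) and Eq.~(\ref{eq:absorb}). Using Eq.~(\ref{eq:mix}) for $\hat G$, we obtain, for $n=n_N$ and $N\ge N_0(r)$,
\begin{equation}
\|\hat v_k-v_k\|_2\le C_1\psi(N,s),\qquad\|\hat G_{kk'}-G_{kk'}\|_2\le C_1T^{-1/2},
\label{eq:entry}
\end{equation}
where $C_1$ depends only on $r$ and $B$.

Without reversibility, take $n=r$. Then
\[
\E S_r(f,g)=\sum_qw_q\frac{\Phi_{fg}(qs)-\Phi_{fg}(0)}{qs},\qquad\Phi_{fg}'(0)=\langle f,\Lg g\rangle .
\]
Expand $\Phi_{fg}$ to order $r$ at zero. By Lemma~1(i), the terms with derivatives of orders $2,\dots,r$ cancel. The remainder is at most $Bs^r\sum_q|w_q|q^r$. With Lemma~2(iii), Eq.~(\ref{eq:entry}) therefore holds with $T^{-1/2}+s^r$ in place of $\psi$.

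In either case, the event $\|\hat G-G\|_{\rm op}\le1/(2B)$ fails with probability at most $C/T$, by Chebyshev's inequality. On this event,
\[
|\hat\bc-\bc|_2\le2B\big(|\hat\bv-\bv|_2+\|\hat G-G\|_{\rm op}|\bc|_2\big).
\]
By (A1), $|\bc|_2\le B|\bv|_2\le C$. Taking expectations proves Eqs.~(\ref{eq:uprev}) and~(\ref{eq:upgen}).

\subsection{Lower bounds in Theorem 2}
\label{app:lower}

We first check that the systems of Sections~\ref{sec:harmonic} and~\ref{sec:examples} satisfy (A1)--(A3) with some $B_0(r,\Theta)$, uniformly in $N$ and $s$. In Proposition~1 we take $M=1$ and $k=\lceil\log N\rceil$.

In every example, $\mu$ is Gaussian with identity covariance and $a\succeq I$. The Gaussian Poincar\'e inequality gives $\|P_t-\Pi\|\le e^{-t}$. Since $\nu=\mathcal N(0,1)$, the matrix $G$ is fixed and positive definite.

In Section~\ref{sec:mobility}, the functions $\Lg^jg$, for $g\in\mathcal G$ and $j\le r+1$, are polynomially bounded together with their derivatives, uniformly in $\theta\in[0,1/2]$. This gives (A1) and (A3).

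The other two examples are linear. For them there is $M'=M'(r)\ge1$ such that
\[
\|\Lg\xi\|_2\le M',\qquad|\Phi_{\xi\xi}^{(j)}|\le M'\quad(1\le j\le r+1).
\]
In Section~\ref{sec:harmonic} this follows from Proposition~1(i). In Section~\ref{sec:rotation} it follows from $\|F_\theta\|\le10/s$, $\|e^{-tF_\theta}\|\le1$ and $\alpha\le s^{r+1}$.

The pair $(\xi,\Lg\xi)$ is centered Gaussian and $\Gamma(\xi,\xi)$ is constant. Equation~(\ref{eq:energy}) thus gives Eq.~(\ref{eq:OU}) with $D=-\Phi_{\xi\xi}'(0)$. Each $g\in\mathcal G$ is a smooth function of $\xi$, and
\[
\Lg g=g'(\xi)\Lg\xi+Dg''(\xi),\qquad\Gamma(g,g)=Dg'(\xi)^2 .
\]
H\"older's inequality gives (A1).

For (A3), let $\hat g_j$ be the coefficients of $g$ in the orthonormal Hermite basis of $L^2_\nu$. Mehler's formula gives
\[
\Phi_{gh}(t)=\sum_{j\ge0}\hat g_j\hat h_j\,\Phi_{\xi\xi}(t)^j .
\]
Since $|\Phi_{\xi\xi}|\le1$, the derivatives of $\Phi_{\xi\xi}^j$ of orders $1,\dots,r+1$ are bounded by $(jM')^{r+1}$. Also $\sum_jj^{r+1}\hat g_j^2<\infty$, because $g^{(r+1)}\in L^2_\nu$. Termwise differentiation gives (A3).

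We now use Le Cam's two-point inequality~\cite{Tsybakov}. If two parameter values are at distance $\Delta$ in a metric, and the corresponding laws of the data are at total variation distance $\mathrm{TV}$, then every estimator has expected loss at least
\begin{equation}
\tfrac12\Delta\,(1-\mathrm{TV})
\label{eq:lecam}
\end{equation}
under one of them. We apply it to the metric $\min\{1,|\cdot|_2\}$.

By Eq.~(\ref{eq:OU}), and because $1,z\in\Theta$, the Euclidean distance between the targets in each pair equals the difference in $D$. This holds for the drift and for the diffusion. Up to constant factors, the three pairs give the following bounds.
\begin{itemize}
\item Section~\ref{sec:mobility} gives $T^{-1/2}$ on $\mathcal P_r^{\rm rev}$, and hence on $\mathcal P_r$.
\item Proposition~1 gives $(s/\log\log N)^r$ on $\mathcal P_r^{\rm rev}$.
\item Section~\ref{sec:rotation} gives $s^r$ on $\mathcal P_r$.
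\end{itemize}
The larger of two bounds is at least half their sum. This proves Eqs.~(\ref{eq:lowrev}) and~(\ref{eq:lowgen}). \hfill$\square$

\subsection{Proof of Theorem 3}

Let $n=n_N$. By Eq.~(\ref{eq:energy}) and Lemma~1, on $\mathcal Q$ we have
\[
\bar a-\E[-S_n(\xi,\xi)]=\frac1s\int E_n(s\lambda)\,d\rho_\xi\ \in\ [0,R\epsilon_ns^r].
\]
The estimator $\hat a=-S_n(\xi,\xi)+\frac12R\epsilon_ns^r$ thus has bias at most $\frac12R\epsilon_ns^r$ in modulus. Its standard deviation is $o((s/\log\log N)^r)$, by Lemma~2(iii), Eq.~(\ref{eq:absorb}) and the hypothesis on $T$. Lemma~1(iii) gives the upper bound.

For the lower bound, fix $M$ and take the pair from Proposition~1 with $k=\lceil\log N\rceil$. Multiply $\xi$ by $\sqrt{R/(M+2)}$. The new spectral measures live on $[1,\infty)$, so their moments of orders $0,\dots,r+1$ are at most $R$. Since $\xi$ and $\Lg\xi$ are centered Gaussian and $\Gamma(\xi,\xi)$ is constant, $\|\xi\|_*\le3^{1/4}\sqrt R\le B$. Both systems therefore lie in $\mathcal Q$.

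The total variation distance between their data tends to zero. Their mean diffusivities differ by at least
\[
(1-o(1))\,\frac{M}{M+2}\,\kappa_rR\Big(\frac{s}{2\log\log N}\Big)^r .
\]
Apply Eq.~(\ref{eq:lecam}), let $N\to\infty$, and then let $M\to\infty$. \hfill$\square$

\section{Proof of Theorem 4}

Since $N'\ge N's\ge C$, we may assume that $N'$ is large. Block $j$ then depends only on the path over $[3jN's,(3j+2)N's]$. Distinct blocks are separated by a time of at least $N's$.

Fix one entry of $G$ or $\bv$. Call a block bad if its estimate of that entry has error greater than $\varepsilon$. If $C\ge32C_1$, then Eq.~(\ref{eq:entry}) and Chebyshev's inequality show that a block is bad with probability at most $32^{-2}$. Enlarging $C$, we also have $\|P_t-\Pi\|\le1/32$ for $t\ge N's$.

The dependence between blocks is handled as for walks on expander graphs~\cite{AKS}. Define
\[
\mathcal Bh(x)=\E\big[\mathbf 1_{\{\text{block }0\text{ is bad}\}}\,h(X(2N's))\mid X(0)=x\big].
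\]
Then $\|\mathcal B\|\le1$ and $\|\mathcal B\Pi\|=\|\mathcal B1\|_2\le1/32$. Hence $\|\mathcal BP_t\|\le1/16$ for $t\ge N's$. By the Markov property, the probability that $q$ specified blocks are all bad is
\[
\langle1,\mathcal BP_{t_1}\cdots\mathcal BP_{t_q}1\rangle\le16^{-q}
\]
for suitable times $t_i\ge N's$.

If the median has error greater than $\varepsilon$, more than half of the blocks are bad. This has probability at most $2^H16^{-H/2}=2^{-H}$. There are at most $2K^2$ entries. With probability at least $1-\eta$, all entries of $\bar G-G$ and $\bar\bv-\bv$ are therefore at most $\varepsilon$ in modulus.

On this event, $(\bc,|\bc|_1)$ is feasible in Eq.~(\ref{eq:LP}), so $|\tilde\bc|_1\le\tilde t\le|\bc|_1$. Put $\mathbf e=\tilde\bc-\bc$. The $\ell^1$ norm of $\mathbf e$ off the support of $\bc$ is then at most its $\ell^1$ norm on the support. This gives $|\mathbf e|_1\le2\sqrt p\,|\mathbf e|_2$. Moreover,
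\[
|G\mathbf e|_\infty=|G\tilde\bc-\bv|_\infty\le|\bar G\tilde\bc-\bar\bv|_\infty+\varepsilon(1+|\tilde\bc|_1)\le2\varepsilon(1+|\bc|_1).
\]
Therefore
\[
B^{-1}|\mathbf e|_2^2\le\mathbf e^TG\mathbf e\le4\sqrt p\,\varepsilon\,(1+|\bc|_1)\,|\mathbf e|_2 ,
\]
which is Eq.~(\ref{eq:sparse}). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{LL} F. Legoll and T. Leli\`evre, Nonlinearity \textbf{23}, 2131 (2010).
\bibitem{ZHS} W. Zhang, C. Hartmann, and C. Sch\"utte, Faraday Discuss. \textbf{195}, 365 (2016).
\bibitem{BNC} L. Boninsegna, F. N\"uske, and C. Clementi, ``Sparse learning of stochastic dynamic equations,'' arXiv:1712.02432 (2017).
\bibitem{BPK} S. L. Brunton, J. L. Proctor, and J. N. Kutz, Proc. Natl. Acad. Sci. USA \textbf{113}, 3932 (2016).
\bibitem{WM} M. Wanner and I. Mezi\'c, ``On higher order drift and diffusion estimates for stochastic SINDy,'' arXiv:2306.17814 (2023).
\bibitem{FR} A. Frishman and P. Ronceray, Phys. Rev. X \textbf{10}, 021009 (2020).
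\bibitem{CLRB} J. L. Callaham, J.-C. Loiseau, G. Rigas, and S. L. Brunton, Proc. R. Soc. A \textbf{477}, 20210092 (2021).
\bibitem{EH} Eshwar R. A. and G. V. Honnavar, ``Weak-form recovery of stochastic generators,'' arXiv:2603.20904 (2026).
\bibitem{APP} C. Amorino, F. Pina, and M. Podolskij, ``Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes,'' arXiv:2408.08638 (2024).
\bibitem{Klus} S. Klus, F. N\"uske, S. Peitz, J.-H. Niemann, C. Clementi, and C. Sch\"utte, ``Data-driven approximation of the Koopman generator: Model reduction, system identification, and control,'' arXiv:1909.10638 (2019).
\bibitem{NPPSW} F. N\"uske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann, ``Finite-data error bounds for Koopman-based prediction and control,'' arXiv:2108.07102 (2021).
\bibitem{NKBC} F. N\"uske, P. Koltai, L. Boninsegna, and C. Clementi, ``Spectral properties of effective dynamics from conditional expectations,'' Entropy \textbf{23}, 134 (2021).
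\bibitem{Chen} Y. Chen, ``A finite-lag Markov chain model for coarse-graining linear SDEs,'' arXiv:2611.12022 (2026).
\bibitem{HS} L. P. Hansen and J. A. Scheinkman, Econometrica \textbf{63}, 767 (1995).
\bibitem{GHR} E. Gobet, M. Hoffmann, and M. Rei\ss, Ann. Statist. \textbf{32}, 2223 (2004).
\bibitem{Nickl} R. Nickl, ``Consistent inference for diffusions from low frequency measurements,'' arXiv:2210.13008 (2022).
\bibitem{Laplace} V. R. Kostic, K. Lounici, H. Halconruy, T. Devergne, P. Novelli, and M. Pontil, ``Laplace transform based low-complexity learning of continuous Markov semigroups,'' arXiv:2410.14477 (2024).
\bibitem{Toeplitz} V. R. Kostic, K. Lounici, and M. Pontil, ``Toeplitz based spectral methods for data-driven dynamical systems,'' arXiv:2602.09791 (2026).
\bibitem{BS} S. Berg and H. Song, ``Efficient shape-constrained inference for the autocovariance sequence from a reversible Markov chain,'' arXiv:2207.12705 (2022).
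\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, Probab. Theory Relat. Fields \textbf{113}, 221 (1999).
\bibitem{CL} T. T. Cai and M. G. Low, Ann. Statist. \textbf{39}, 1012 (2011).
\bibitem{WY} Y. Wu and P. Yang, Ann. Statist. \textbf{47}, 857 (2019).
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization} (Wiley, 1983).
\bibitem{RT} M. Rosenbaum and A. B. Tsybakov, Ann. Statist. \textbf{38}, 2620 (2010).
\bibitem{Phillips} P. C. B. Phillips, J. Econometrics \textbf{1}, 351 (1973).
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation} (Springer, 2009), Chapter 2.
\bibitem{AKS} M. Ajtai, J. Koml\'os, and E. Szemer\'edi, in \emph{Proceedings of the 19th ACM Symposium on Theory of Computing} (1987), p. 132.
\end{thebibliography}

\end{document}
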